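# The Eigenvector Method Attains the Minimax Rate on Grids in the BTL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the eigenvector method (Rank Centrality), which estimates the qualities of $n$ items by the stationary distribution of a Markov chain built from $k$ noisy comparisons along each edge of a graph. Its known guarantees deteriorate with the spectral gap. On a three-dimensional grid they say nothing until $k$ exceeds $n^{2/3}$. Hendrickx, Olshevsky and Saligrama conjectured, citing simulations on this grid with random weights, that the method nevertheless attains the minimax rate.

We prove this for periodic grids of dimension at least three, and for a wider class of transitive graphs, when the items are placed on the vertices in random order. For every weight vector with bounded ratios, the expected squared error is $O(1/k)$ for all $n$ and all $k$. A constant number of comparisons per item therefore gives any fixed accuracy. The proof controls the stationary distribution of a nearly reversible walk in a strongly disordered environment, uniformly in the size of the graph.

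## 1. Introduction

A popular way to turn pairwise comparisons into scores is to let a random walker move from each item toward the items that beat it. The score of an item is the fraction of time the walker spends there. In the Bradley-Terry-Luce (BTL) model, item $i$ beats item $j$ with probability $w_i/(w_i+w_j)$. With exact winning probabilities the walk is reversible, and its stationary distribution is proportional to $w$. With $k$ comparisons per edge the transition probabilities are noisy, and reversibility is lost.

This paper asks how much of that noise reaches the stationary distribution. Matrix perturbation theory bounds the error in terms of the spectral gap of the comparison graph, while the best possible error is governed by its electrical resistance. The two agree on expanders. They are far apart on a three-dimensional grid, where the inverse gap is of order $n^{2/3}$ and all resistances are bounded. We show that the eigenvector method follows the resistance there.

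### 1.1. Previous work

The eigenvector method was analyzed in (Negahban *et al.*, 2016). For bounded weight ratios, their bound on the squared relative error is of order $n^{4/3}\log n/k$ on the three-dimensional grid. Sharp results are known for Erdős–Rényi graphs (Chen *et al.*, 2019; Gao *et al.*, 2023). For general graphs, the strongest guarantee we know is that of (Yang & Ma, 2026). On the same grid it bounds the largest squared entrywise error by $O(n^{2/3}\log^3n/k)$, provided $k=\Omega(n^{2/3}\log n)$.

The role of resistance was identified in (Hendrickx *et al.*, 2019), using the error measure
$$|\sin(\hat W,w)|=\inf_\alpha\frac{\|\alpha\hat W-w\|_2}{\|w\|_2}.$$
Our starting point is (Hendrickx *et al.*, 2020), which found the minimax rate for large $k$ and attained it by weighted least squares. On grids of dimension at least three the rate is $\Theta(1/k)$, and their proof needs $k$ of order at least $n^2$. Resistance bounds for maximum likelihood, under conditions on the sample size, appear in (Chen, 2023).

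In (Hendrickx *et al.*, 2020) the eigenvector method was observed to do about as well as least squares when the weights are random. The authors conjectured that it attains the minimax scaling or something close to it. They singled out the three-dimensional grid because it separates resistance from the spectral gap.

For fixed $k$, this question concerns the invariant measure of a nonreversible random walk in a random environment. Small isotropic perturbations of simple random walk and of Brownian motion have been treated by renormalization (Bricmont & Kupiainen, 1991; Sznitman & Zeitouni, 2006). In the latter setting an invariant density was constructed in (Fehrman, 2014). Invariant densities are also known for Dirichlet environments (Sabot, 2013) and for random conductances under a constant field (Gantert *et al.*, 2017). These results do not cover our chain, whose noiseless version is already far from simple random walk.

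### 1.2. Our contribution

Let $B(x,r)$ be the ball of radius $r$ about $x$, and let $\partial S$ be the set of edges leaving $S$. We consider connected graphs $G=(V,E)$ on $n\ge2$ vertices with the following properties, for some constant $\Lambda\ge2$.

- **(G1)** $G$ is vertex-transitive, of degree $D\le\Lambda$.
- **(G2)** $|B(x,2r)|\le\Lambda|B(x,r)|$ for all integers $r\ge1$.
- **(G3)** $|\partial S|\ge|S|^{2/3}/\Lambda$ whenever $|S|\le n/2$.

A periodic cubic grid of dimension at least three has these properties, with $\Lambda$ depending only on the dimension. So does the graph joining all points of such a grid within a fixed distance.

Fix any $w\in[1,b]^n$. The items are assigned to the vertices by a uniformly random bijection $\sigma$, and we write $w_x$ for the weight of the item at $x$. Each neighboring pair is then compared $k$ times. Let $\hat W$ be the output of the eigenvector method (Algorithm 1). Expectations are over the placement and the comparisons.

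**Theorem 1.** *There are constants $C,k_0$ depending only on $b,\Lambda$, and $C_q$ depending also on $q$, such that the following holds. For all $k\ge1$,*
$$E\big[\sin^2(\hat W,w)\big]\le\frac Ck. \tag{1}$$
*For all $k\ge k_0$, all vertices $x,y$ and all $q\ge1$,*
$$E\left|\frac{\hat W_x/\hat W_y}{w_x/w_y}-1\right|^q\le\frac{C_q}{k^{q/2}}. \tag{2}$$

The rate is optimal at every sample size. The following lower bound is standard, and we include it for completeness.

**Theorem 2.** *If $b>1$, there is a constant $C=C(b,\Lambda)$ such that, for all $k\ge1$, every estimator satisfies*
$$\sup_{w\in[1,b]^n}E\big[\sin^2(\hat W,w)\big]\ge\frac1{Ck}.$$

By conditioning on the multiset of weights, Theorem 1 also covers i.i.d. weights with any law on $[1,b]$, as in the simulations behind the conjecture. On the three-dimensional grid, it lowers the total number of comparisons known to suffice for the eigenvector method from about $n^{5/3}$ to $O(n)$. Also, (2) and a union bound show that all entries are recovered uniformly once $k\ge n^\eta$, for any fixed $\eta>0$.

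### 1.3. Remainder of this paper

Section 2 states the algorithm and explains the argument informally. Section 3 describes what remains open. The proofs follow the references.

## 2. Our approach

Let $p_{xy}=w_x/(w_x+w_y)$ and $\kappa=1/(2+2b)$, so that $p_{xy}\in[2\kappa,1-2\kappa]$.

**Algorithm 1** Eigenvector method

1. For neighbors $x,y$, let $F_{xy}$ be the fraction of their comparisons won by $x$, clipped to $[\kappa,1-\kappa]$.
2. Form the chain that moves from $x$ to each neighbor $y$ with probability $F_{yx}/D$, and otherwise stays at $x$.
3. Return its stationary distribution $\hat W$.

Some regularization such as clipping is needed when $k$ is fixed. Without it, any item that wins all its comparisons becomes an absorbing state.

The vector of ratios $\pi_x=\hat W_x/w_x$ is invariant for the rates $a_{xy}=w_xF_{yx}$:
$$\sum_{y\sim x}\pi_ya_{yx}=\pi_x\sum_{y\sim x}a_{xy}. \tag{3}$$
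These rates are noisy versions of the symmetric conductances $c_{xy}=w_xw_y/(w_x+w_y)$, for which $\pi$ is constant. We must show that $\pi$ stays nearly constant. The rest of this section is informal.

To first order in the noise, $\log(\pi_x/\pi_y)$ has variance comparable to the resistance between $x$ and $y$, divided by $k$. Two effects obstruct this expansion. First, the second-order term can act as a drift of size $1/k$, which may accumulate over long distances. Random placement deals with this, because it makes $E\log\pi_x$ the same at all vertices.

Second, there are traps. For fixed $k$, a large grid contains arbitrarily large balls in which the comparisons all happen to point inward. There $\pi$ is exponentially large, so no expansion can hold uniformly over the graph.

### 2.1. Main innovation in the proof

The sensitivity of $\pi$ to the data can be bounded in terms of $\pi$ itself. A concentration inequality then bounds each moment of $\pi$ by a higher moment, and the argument does not close.

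We get around this with a deterministic estimate (Lemma 4). If one set of rates has a well-behaved $\pi$, then *any* change of those rates alters $\log\pi$ by at most a constant times its weighted Euclidean size. Nothing is assumed about the new stationary distribution. It is then enough to show that the observed rates are, with very high probability, cheap to repair into well-behaved ones. Lemma 6 does this, and turns a bound on one moment of $\pi$ into Gaussian tails for $\log\pi$. After that, the loss of moments is harmless.

Several ingredients have precedents. Combining level sets with isoperimetry is classical (Talenti, 1976), and level sets about a median are used for Rank Centrality in (Yang & Ma, 2026). Deriving tails from a Lipschitz bound that holds only at good points is the idea of (Friz & Oberhauser, 2010). Infimal convolution as a tool for concentration goes back to (Maurey, 1991). Pairing sensitivity estimates with elliptic regularity follows (Gloria & Otto, 2011).

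## 3. Conclusions

On periodic grids of dimension at least three, with randomly placed items, the eigenvector method is minimax optimal up to a constant at every sample size. The spectral gap plays no role in its error.

We have not proved the conjecture of (Hendrickx *et al.*, 2020) for all graphs or for a fixed placement. Our argument uses transitivity, which excludes grids with a boundary, and (G3), which excludes dimension two. Our constants also depend on $b$, whereas the constants in their asymptotic theorems do not. It would be interesting to remove any of these restrictions.

## Proof of Theorem 1

We switch the noise on gradually and show that a moment bound, once assumed, improves itself.

### A.1. Notation

The letter $C$ denotes constants depending only on $b,\Lambda$, and $C_q$ may also depend on $q$. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm. Put $\varepsilon=k^{-1/2}$ and $d=\lceil\log_2\Lambda\rceil$. By (G1) and (G2), $|B(x,r)|\le Cr^d$ for $r\ge1$.

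For $t\in[0,1]$, define
$$a_{xy}=c_{xy}+\xi_{xy},\qquad \xi_{xy}=t\,w_x(F_{yx}-p_{yx}).$$
The algorithm corresponds to $t=1$, and no constant will depend on $t$. Given $\sigma$, the pairs $(\xi_{xy},\xi_{yx})$ are independent across edges. Clipping can only decrease $|F_{xy}-p_{xy}|$, and it is active with probability at most $2e^{-2\kappa^2k}$. Hoeffding's inequality therefore gives
$$E\big[|\xi_{xy}|^q\mid\sigma\big]\le C_q\varepsilon^q,\qquad \big|E[\xi_{xy}\mid\sigma]\big|\le C\varepsilon^2. \tag{4}$$

The log-rates $\omega_e=\log a_e$, indexed by directed edges, satisfy $|\omega_e|\le\ell:=\log(2+2b)$. By an *environment* we mean any vector $\omega$ with all $|\omega_e|<\ell+2$.

Fix two vertices $o,o'$. For an environment $\omega$, let $\pi$ be the solution of (3) with $\pi_o=1$, and set
$$u_z=\log\pi_z,\qquad f_{z,e}=\frac{\partial u_z}{\partial\omega_e}.$$
Keeping one term on the left of (3) shows that
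$$|u_x-u_y|\le C\quad\text{whenever }x\sim y. \tag{5}$$

Let $\langle x\rangle=1+\operatorname{dist}(x,\{o,o'\})$. For $e=(x,y)$, let $\langle e\rangle=\langle x\rangle$. Put $\delta=1/20$, and let $\nu$ be the least power of two with $\nu\ge20(d+1)$. Define
$$\mu_e=\langle e\rangle^{-2\delta},\qquad Z(\omega)=\sum_x\langle x\rangle^{-(d+1)}\big(\pi_x^\nu+\pi_x^{-\nu}\big),\qquad K=Z^{1/\nu}.$$
Then $\sum_x\langle x\rangle^{-(d+1)}\le C$, and
$$\max(\pi_x,\pi_x^{-1})\le K\langle x\rangle^\delta\quad\text{for all }x. \tag{6}$$

### A.2. Deterministic estimates

Primed quantities such as $a',\pi',u'$ refer to a second environment $\omega'$.

**Lemma 3.** *For every vertex $z$, we have $|u'_z-u_z|\le\sum_e|\omega'_e-\omega_e|$ and*
$$\frac{\pi'_z}{\pi_z}-1=\sum_e\tau_ef_{z,e},\qquad\text{where }\ \tau_{xy}=\frac{\pi'_x}{\pi_x}\Big(\frac{a'_{xy}}{a_{xy}}-1\Big). \tag{7}$$
*Moreover,*
$$\frac{f_{z,xy}}{\pi_xa_{xy}}=-\frac{f_{z,yx}}{\pi_ya_{yx}}. \tag{8}$$

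*Proof.* By the Markov chain tree theorem (Anantharam & Tsoucas, 1989), $\pi_z=T_z/T_o$. Here $T_z$ is the sum, over spanning trees directed toward $z$, of the product of their rates. Since $\partial\log T_z/\partial\omega_e\in[0,1]$, we get $|f_{z,e}|\le1$. This proves the first claim.

Write (3) as $\pi Q=0$, where $Q$ is the generator. Then
$$(\pi'-\pi)Q=\sum_{(x,y)}\pi'_x(a'_{xy}-a_{xy})(\mathbf 1_x-\mathbf 1_y),\qquad \frac{\partial\pi}{\partial\omega_{xy}}Q=\pi_xa_{xy}(\mathbf 1_x-\mathbf 1_y).$$
A row vector $g$ with $g_o=0$ is determined by $gQ$. This gives (7) and (8). □

The next lemma is the key estimate. Its constant involves $K$ for only one of the two environments.

**Lemma 4.** *Let $h=\omega'-\omega$, $v=u'-u$ and $K=K(\omega)$. Then*
$$v_{o'}^2\le CK^2\sum_e\mu_eh_e^2,\qquad \max_zv_z^2\le CK^2\sum_e\mu_e^{-1}h_e^2. \tag{9}$$
*Consequently,*
$$\sum_e\mu_e^{-1}f_{o',e}^2\le CK^2,\qquad\max_z\sum_e\mu_ef_{z,e}^2\le CK^2. \tag{10}$$

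*Proof.* Suppose a set $S$ and a number $\lambda$ satisfy $v_x\ge\lambda\ge v_y$ for every edge with $x\in S$ and $y\notin S$. An invariant measure sends zero net flow across a cut. Summing over these edges, we have
$$\sum(\pi_xa_{xy}-\pi_ya_{yx})=0,\qquad\sum\big(\pi_xa'_{xy}e^{v_x-\lambda}-\pi_ya'_{yx}e^{v_y-\lambda}\big)=0.$$
Subtracting and rearranging gives
$$\sum\Big[\pi_xa'_{xy}(e^{v_x-\lambda}-1)+\pi_ya'_{yx}(1-e^{v_y-\lambda})\Big]=\sum\Big[\pi_y(a'_{yx}-a_{yx})-\pi_x(a'_{xy}-a_{xy})\Big].$$
All terms on the left are nonnegative. By (5), $\pi_x$ and $\pi_y$ are comparable and $v_x-v_y\le C$. Hence
$$\sum_{x\in S,\,y\notin S}\pi_x(v_x-v_y)\le C\sum_{x\in S,\,y\notin S}\pi_x\big(|h_{xy}|+|h_{yx}|\big). \tag{11}$$

Let $\lambda_0$ be a median of $v$, and fix $z$ with $v_z>\lambda_0$. For $\lambda\in[\lambda_0,v_z)$, let $S_\lambda$ be the *connected component* of $\{v>\lambda\}$ containing $z$. These sets are nested, have size at most $n/2$, and satisfy (11).

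For $j\ge0$, let $I_j$ be the interval of those $\lambda$ with $2^j\le|S_\lambda|<2^{j+1}$. Fix $j$, and let $\theta_{xy}$ be the length of the set of $\lambda\in I_j$ for which $x\in S_\lambda$ and $y\notin S_\lambda$. Whenever $\theta_{xy}>0$, we have $\theta_{xy}\le v_x-v_y$. Integrating (11) over $I_j$ yields
$$\sum\pi_x\theta_{xy}^2\le C\sum\pi_x\theta_{xy}\big(|h_{xy}|+|h_{yx}|\big).$$
By Cauchy–Schwarz,
$$\sum\pi_x\theta_{xy}^2\le C\sum_{\theta_{xy}>0}\pi_x\big(h_{xy}^2+h_{yx}^2\big).$$

Since the sets are nested, at most $\Lambda2^{j+1}$ edges have $\theta_{xy}>0$. Since they are connected, all these edges lie in $B_j=B(z,2^{j+1})$. On this ball, $\langle x\rangle\le r_j:=\langle z\rangle+2^{j+1}$. Write $\|h\|_{B_j}$ for the Euclidean norm of $h$ over the directed edges in $B_j$. Then (6) gives
$$\Big(\sum\theta_{xy}^2\Big)^{1/2}\le CKr_j^\delta\|h\|_{B_j}.$$
On the other hand, (G3) gives
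$$\frac{2^{2j/3}}\Lambda|I_j|\le\int_{I_j}|\partial S_\lambda|\,d\lambda=\sum\theta_{xy}\le(\Lambda2^{j+1})^{1/2}\Big(\sum\theta_{xy}^2\Big)^{1/2}.$$
Summing the resulting bounds on $|I_j|$, we obtain
$$|v_z-\lambda_0|\le CK\sum_{j\ge0}2^{-j/6}r_j^\delta\|h\|_{B_j}. \tag{12}$$
If $v_z<\lambda_0$, use the components of $\{v<\lambda\}$ and apply (11) to their complements. So (12) holds for every $z$.

If $z\in\{o,o'\}$, then $\langle e\rangle\le r_j\le2^{j+2}$ on $B_j$, and hence
$$r_j^\delta\|h\|_{B_j}\le C2^{2j\delta}\Big(\sum_e\mu_eh_e^2\Big)^{1/2}.$$
For arbitrary $z$, we have $r_j\le2^{j+3}\langle e\rangle$ on $B_j$, and hence
$$r_j^\delta\|h\|_{B_j}\le C2^{j\delta}\Big(\sum_e\mu_e^{-1}h_e^2\Big)^{1/2}.$$
Since $2\delta<1/6$, the series in (12) converges in both cases. As $v_o=0$, this proves (9). Letting $h\to0$ along each direction and using Euclidean duality gives (10). □

### A.3. Concentration

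We generate the comparisons from variables independent of $\sigma$. Orient each edge and attach to it $k$ independent uniform variables on $[0,1]$. On the edge $(x,y)$, vertex $x$ wins a comparison if the corresponding variable is at most $p_{xy}$.

We use two kinds of *moves* $m$, each with a rate $\alpha_m$:

- resampling the variables on one edge, with $\alpha_m=1$;
- swapping the items at two vertices, with $\alpha_m=1/n$.

The states before and after a move form an exchangeable pair. A move changes $\omega$ only on a fixed set $A_m$ of at most $4\Lambda$ directed edges, closed under reversal. For every $e$, we have $\sum_{m:\,e\in A_m}\alpha_m\le3$.

For a bounded function $g$ of the state, let $g^m$ be its value after the move, and let $E'$ average over any new variables. Put
$$\Gamma(g)=\sum_m\alpha_mE'(g^m-g)^2,\qquad\Gamma_+(g)=\sum_m\alpha_mE'(g^m-g)_+^2.$$

We use the modified logarithmic Sobolev inequality
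$$E[ge^g]-E[e^g]\log E[e^g]\le C\sum_m\alpha_mE\big[(g^m-g)(e^{g^m}-e^g)\big], \tag{13}$$
which holds with an absolute constant. For functions of a uniform permutation, this is the theorem of (Gao & Quastel, 2003); see also (Bobkov & Tetali, 2006). For functions of one resampled variable, it follows from Jensen's inequality. Subadditivity of entropy gives the general case. Linearizing (13) yields $\operatorname{Var}(g)\le C\,E\Gamma(g)$.

**Lemma 5.** *(a) If $q\ge2$ is a power of two, then $\|g-Eg\|_q\le C_q\|\Gamma(g)^{1/2}\|_q$. The same bound holds for $\|g-E[g\mid\sigma]\|_q$ with the swaps omitted from $\Gamma$.*

*(b) Suppose that always $g^m-g\le C_1$ and $\Gamma_+(g)\le C_1M$. Then $P(g\ge Eg+M/2)\le e^{-M/C_2}$, where $C_2$ depends only on $C_1$.*

*Proof.* (a) Assume $Eg=0$, and apply the variance bound to $|g|^{q/2}$. By exchangeability it suffices to count the moves that decrease $|g|$. Thus
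$$\|g\|_q^q\le\|g\|_{q/2}^q+Cq^2E\big[|g|^{q-2}\Gamma(g)\big].$$
Hölder's inequality gives $\|g\|_q^2\le\|g\|_{q/2}^2+Cq^2\|\Gamma(g)^{1/2}\|_q^2$. Now induct from $q=2$. For the second statement, argue conditionally on $\sigma$ and then integrate.

(b) Apply (13) to $\lambda g$ with $0<\lambda\le1$. By exchangeability it suffices to count the moves that increase $g$. The right side is then at most $C_3M\lambda^2E[e^{\lambda g}]$, where $C_3\ge1$ depends only on $C_1$. This says that $\lambda^{-1}\log E[e^{\lambda g}]$ has derivative at most $C_3M$. Hence $\log E[e^{\lambda(g-Eg)}]\le C_3M\lambda^2$. Apply Markov's inequality with $\lambda=1/(4C_3)$. □

### A.4. Controlling the traps

In this subsection and the next, we assume that
$$E\big[(\pi_x/\pi_y)^\nu\big]\le2\quad\text{for all }x,y. \tag{H}$$
This implies $EZ\le Z_0$ for a constant $Z_0=Z_0(\Lambda)$.

**Lemma 6.** *Under (H), $P(|u_{o'}|>s)\le Ce^{-s^2/C}$ for all $s>0$.*

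*Proof.* Fix $M\ge1$. Define the cost of repairing $\omega$ by
$$\Psi(\omega)=\min\Big\{M,\ \min_\eta\Big[\sum_e\mu_e(\eta_e-\omega_e)^2+\frac M{2Z_0}Z(\eta)\Big]\Big\},$$
where $\eta$ ranges over the box $|\eta_e|\le\ell+1$. Taking $\eta=\omega$ shows that $E\Psi\le M/2$.

Suppose $\Psi(\omega)<M$. Let $\eta$ be a minimizer and put $h=\eta-\omega$. Then
$$\sum_e\mu_eh_e^2\le M,\qquad Z(\eta)\le2Z_0.$$
In particular $K(\eta)\le C$, and so $|u_{o'}(\eta)|\le C$ by (6). Applying (9) with $\eta$ as the first environment, we conclude that
$$\Psi(\omega)<M\quad\Longrightarrow\quad|u_{o'}(\omega)|\le C\sqrt M. \tag{14}$$

We now verify the hypotheses of Lemma 5(b) for $\Psi$. No move increases $\Psi$ when $\Psi=M$, so we continue to assume $\Psi(\omega)<M$. Evaluate $\pi$ and $f$ at $\eta$, and put
$$\rho_e=\sum_z\langle z\rangle^{-(d+1)}\big(\pi_z^\nu+\pi_z^{-\nu}\big)f_{z,e}^2.$$
The second bound in (10) gives
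$$\sum_e\mu_e\rho_e\le CK(\eta)^2Z(\eta)\le C. \tag{15}$$

Suppose an environment $\eta'$ differs from $\eta$ only on a set $A$ of at most $4\Lambda$ edges. By Lemma 3, the ratios $\pi_z(\eta')/\pi_z(\eta)$ lie in $[1/C,C]$, and the coefficients $\tau_e$ are bounded. Expand each summand of $Z$ in its ratio, with a second-order remainder, and substitute (7). This gives
$$Z(\eta')-Z(\eta)\le\sum_{e\in A}\tau_e\,\partial_eZ(\eta)+C\sum_{e\in A}\rho_e. \tag{16}$$

Call $e$ *free* if $|h_e|<1$ and $M\rho_e\le\mu_e$. For a free edge, $\eta_e$ lies in the interior of its range. Minimality therefore gives
$$\frac M{2Z_0}\partial_eZ(\eta)=-2\mu_eh_e. \tag{17}$$

Let a move $m$ take $\omega$ to $\omega'$. As a candidate repair of $\omega'$, set $\eta'_e=\omega'_e+h_e$ on free edges and $\eta'_e=\eta_e$ elsewhere. This lies in the box. Only edges of $A_m$ contribute to the change in cost.

- A free edge leaves the quadratic term unchanged. By (16) and (17), it adds at most $C(\mu_e|h_e|+M\rho_e)$ to the other term.
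- Any other edge adds at most $C\mu_e$ to the quadratic term. Such an edge has $|h_e|\ge1$ or $\mu_e<M\rho_e$.

It follows that
$$\Psi(\omega')-\Psi(\omega)\le C\sum_{e\in A_m}\Delta_e,\qquad\text{where }\ \Delta_e=\mu_e|h_e|+\min(\mu_e,M\rho_e).$$
Each $\Delta_e$ is at most $C$. Also, using $\mu_e\le1$ and (15),
$$\Gamma_+(\Psi)\le C\sum_e\Delta_e^2\le C\sum_e\mu_eh_e^2+CM\sum_e\mu_e\rho_e\le CM.$$
Lemma 5(b) now gives $P(\Psi=M)\le e^{-M/C}$. Since $M\ge1$ was arbitrary, (14) completes the proof. □

The vertices $o,o'$ were arbitrary. So under (H), for all $q\ge1$ and all $x,y$,
$$\big\|e^{|u_x-u_y|}\big\|_q\le C_q,\qquad\|K\|_q\le C_q. \tag{18}$$
The second bound follows from the first by Minkowski's inequality applied to $Z$.

### A.5. Obtaining the rate

Define
$$U_q=\max_{x,y}\|u_x-u_y\|_q,\qquad N_q=\max_{x\sim y}\|u_x-u_y\|_q.$$
These do not depend on the normalization of $\pi$. From (18) and $|e^s-1|\le|s|e^{|s|}$, we get
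$$U_q\le C_q,\qquad\|\pi_x/\pi_y-1\|_q\le C_qU_{2q}. \tag{19}$$
We first bound errors between distant vertices by errors between neighbors.

**Lemma 7.** *Under (H), for every power of two $q\ge\nu$,*
$$U_q\le C_q(\varepsilon+N_{2q}),\qquad\big\|u_{o'}-E[u_{o'}\mid\sigma]\big\|_q\le C_q\varepsilon.$$

*Proof.* Let primes on $a,c,\xi,\pi,u$ denote values after a move $m$. Use (8) to combine the two directions of each edge in (7). Since $c$ and $c'$ are symmetric,
$$\frac{\pi'_{o'}}{\pi_{o'}}-1=\sum_{\{x,y\}}\frac{f_{o',xy}}{\pi_xa_{xy}}\Big[(c'_{xy}-c_{xy})(\pi'_x-\pi'_y)+\pi'_x(\xi'_{xy}-\xi_{xy})-\pi'_y(\xi'_{yx}-\xi_{yx})\Big].$$
The sum runs over the undirected edges of $A_m$. The ratios $\pi'_z/\pi_z$ lie in $[1/C,C]$ by Lemma 3. Together with (5), this gives
$$|u'_{o'}-u_{o'}|\le C\sum_{e\in A_m}|f_{o',e}|\,Y_{e,m},$$
where
$$Y_{xy,m}=|\xi_{xy}|+|\xi_{yx}|+|\xi'_{xy}|+|\xi'_{yx}|+\mathbf 1\{m\text{ is a swap}\}\,|u'_x-u'_y|.$$

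Put $Y_e^2=\sum_{m:\,e\in A_m}\alpha_mE'Y_{e,m}^2$. Moves preserve the law of the state, so (4) gives $\|Y_e\|_{2q}\le C_q(\varepsilon+N_{2q})$. By the first bound in (10),
$$\Gamma(u_{o'})\le C\sum_ef_{o',e}^2Y_e^2\le CK^2\max_e\mu_eY_e^2.$$
Since $2\delta q\ge d+1$, we have $\sum_e\mu_e^q\le C$. Bounding the maximum by an $\ell^{2q}$ norm gives
$$\big\|\max_e\mu_e^{1/2}Y_e\big\|_{2q}\le C_q(\varepsilon+N_{2q}).$$
By Cauchy–Schwarz, (18) and Lemma 5(a),
$$\|u_{o'}-Eu_{o'}\|_q\le C_q(\varepsilon+N_{2q}).$$

The law of the rates is invariant under the automorphisms of $G$. By (G1), the variables $\log(\pi_x/\sum_z\pi_z)$ therefore have the same mean for all $x$. Thus $Eu_{o'}=0$, which proves the first claim.

For the second claim the swaps are omitted, and the term $N_{2q}$ does not appear. □

We next need a regularity estimate. Write $\mathcal LH(x)=\sum_{y\sim x}c_{xy}(H_y-H_x)$. There is $\beta=\beta(b,\Lambda)\in(0,1]$ such that, for integers $R\ge1$ and neighbors $o\sim o'$,
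$$\mathcal LH=0\text{ on }B(o,R)\quad\Longrightarrow\quad|H_{o'}-H_o|\le CR^{-\beta}\max_{B(o,R+1)}|H|. \tag{20}$$
This is the De Giorgi–Nash–Moser estimate. By (Delmotte, 1999), it holds for conductances bounded above and below on bounded-degree graphs that satisfy (G2) and the Poincaré inequality
$$\sum_{x\in B(z,r)}(g_x-\bar g)^2\le Cr^2\sum_{x\sim y\text{ in }B(z,2r)}(g_x-g_y)^2,$$
where $\bar g$ is the mean of $g$ over $B(z,r)$. (To use the statement for infinite graphs, apply it to $G\times\mathbb Z$, which inherits both properties.)

To check the Poincaré inequality, join each ordered pair of vertices at distance at most $2r$ by a uniformly random geodesic. By (G1), each vertex lies on at most $(2r+1)|B(z,2r)|$ of these paths in expectation. Geodesics between points of $B(z,r)$ stay in $B(z,2r)$. Apply Cauchy–Schwarz along each of them, sum over the pairs, divide by $2|B(z,r)|$, and use (G2).

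**Lemma 8.** *Let $\gamma=\beta/(2d+2)$. Under (H), for every power of two $q\ge\max(\nu,2d/\beta)$,*
$$N_q\le C_q(\varepsilon+\varepsilon^\gamma U_{2q}).$$

*Proof.* Take $o'\sim o$, and let $\bar\pi_x=E[\pi_x\mid\sigma]$. We first show that $\bar\pi$ is almost harmonic. Equation (3) reads
$$\mathcal L\pi(x)=\sum_{y\sim x}(\pi_x\xi_{xy}-\pi_y\xi_{yx}).$$
Fix an edge $\{x,y\}$, and let $\pi^\circ$ be the normalized invariant measure obtained by setting $\xi_{xy}=\xi_{yx}=0$. Given $\sigma$, it is independent of these two variables. By Lemma 3,
$$\pi^\circ_x\le C\pi_x,\qquad|\pi_x-\pi^\circ_x|\le C\pi^\circ_x\big(|\xi_{xy}|+|\xi_{yx}|\big).$$
Hence (4) gives $|E[\pi_x\xi_{xy}\mid\sigma]|\le C\varepsilon^2\bar\pi_x$. Using (5), we conclude that
$$|\mathcal L\bar\pi(x)|\le C\varepsilon^2\bar\pi_x. \tag{21}$$

Set
$$R=\lceil\varepsilon^{-1/(d+1)}\rceil,\qquad S=B(o,R),\qquad T=\max_{B(o,R+1)}|\bar\pi-1|.$$
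If $S\ne V$, let $H$ solve $\mathcal LH=0$ on $S$ with $H=\bar\pi$ outside $S$. If $S=V$, let $H\equiv1$. In either case $|H-1|\le T$ on $B(o,R+1)$, by the maximum principle.

Put $g=\bar\pi-H$. It vanishes outside $S$, and every vertex of $S$ is within distance $2R+1$ of a zero of $g$. Cauchy–Schwarz along a path, summation by parts and (21) give
$$\max|g|^2\le CR\sum_{\{x,y\}\in E}c_{xy}(g_x-g_y)^2=-CR\sum_{x\in S}g_x\,\mathcal L\bar\pi(x)\le CR^{d+1}\varepsilon^2(1+T)\max|g|.$$
Thus $\max|g|\le C\varepsilon(1+T)$. Apply (20) to $H-1$, and note that $\varepsilon\le CR^{-\beta}$ and $\bar\pi_o=1$. We get
$$|\bar\pi_{o'}-1|\le C\varepsilon+CR^{-\beta}T.$$
By the volume bound and (19), $\|T\|_q\le C_qR^{d/q}U_{2q}$. Since $d/q\le\beta/2$,
$$\|\bar\pi_{o'}-1\|_q\le C_q(\varepsilon+\varepsilon^\gamma U_{2q}).$$

Finally, $|u_{o'}|\le C$ by (5), and the exponential is bi-Lipschitz on bounded intervals. By Lemma 7,
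$$\|\pi_{o'}-\bar\pi_{o'}\|_q\le2\big\|e^{u_{o'}}-e^{E[u_{o'}\mid\sigma]}\big\|_q\le C_q\varepsilon.$$
Since $|u_{o'}|\le C|\pi_{o'}-1|$, the lemma follows. □

### A.6. Closing the argument

*Proof of Theorem 1.* Assume (H). Lemmas 7 and 8 give
$$U_q\le C_q(\varepsilon+\varepsilon^\gamma U_{4q})$$
for all sufficiently large powers of two $q$. Iterate this $\lceil1/\gamma\rceil$ times, and bound the last term by (19). We obtain $U_q\le C_q\varepsilon$, first for these $q$ and then for all $q\ge1$ by monotonicity. Using (19) again,
$$\text{(H)}\quad\Longrightarrow\quad\|\pi_x/\pi_y-1\|_q\le C_q\varepsilon\quad\text{for all }x,y\text{ and }q\ge1. \tag{22}$$

It remains to remove the assumption. Let
$$\Phi(t)=\max_{x,y}E\big[(\pi_x/\pi_y)^\nu\big].$$
The graph is finite and the rates lie in a compact set of positive numbers, so $\Phi$ is continuous on $[0,1]$. At $t=0$ the rates are symmetric, so $\Phi(0)=1$.

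Choose $k_0$ so that $(1+C_\nu k_0^{-1/2})^\nu\le3/2$, and let $k\ge k_0$. By (22), $\Phi(t)\le2$ implies $\Phi(t)\le3/2$. Thus $\Phi$ takes no value in $(3/2,2]$, and continuity forces $\Phi(1)\le3/2$. So (H) holds at $t=1$, where the conclusion of (22) is exactly (2).

To prove (1), scale $\hat W$ so that $\hat W_x=w_x\pi_x$. For $k\ge k_0$,
$$E\big[\sin^2(\hat W,w)\big]\le E\,\frac{\sum_xw_x^2(\pi_x-1)^2}{\|w\|_2^2}\le\frac{b^2}n\sum_xE(\pi_x-1)^2\le\frac Ck.$$
For $k<k_0$, use $\sin^2\le1\le k_0/k$. □

## Proof of Theorem 2

We use Assouad's method. Let $\Delta=\Delta_0/\sqrt k$, where $\Delta_0\in(0,b-1]$ is a small constant. Split the items into $\lfloor n/2\rfloor$ pairs. Independently give each pair the weights $(1,1+\Delta)$ or $(1+\Delta,1)$, with equal probability. Give any remaining item weight $1$.

All these weight vectors have the same norm. Replace $\hat W$ by its entrywise absolute value, which does not increase the error, and rescale it to this norm. Then
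$$\|\hat W-w\|_2^2\le2\|w\|_2^2\sin^2(\hat W,w).$$

Fix the placement. Reversing one pair changes the winning probabilities on at most $2\Lambda$ edges, each by $O(\Delta)$. The two laws of the data have Kullback–Leibler divergence at most $Ck\Delta^2=C\Delta_0^2$. For small $\Delta_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

Each pair therefore contributes at least $\Delta^2/C$ to the expected squared error. Summing over pairs and averaging over the placement gives $E\|\hat W-w\|_2^2\ge n/(Ck)$. Since $\|w\|_2^2\le b^2n$, the theorem follows. □
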